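\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,hyperref}
\numberwithin{equation}{section}
\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\calA}{\mathcal A}
\newcommand{\calC}{\mathcal C}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\calU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\ratio}[2]{\left\|\frac{d#1}{d#2}\right\|_\infty}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\re}{Re}
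\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Transfer Learning Beyond Polynomials]{Transfer Learning Beyond Polynomials:\\ The Effective Degree of a Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study \emph{transfer learning} with neural networks: a model is fitted under a source distribution $P$ and evaluated under a target distribution $Q$, whose support may be disjoint from that of $P$. Kalavasis, Zadik and Zampetakis (2024) proved that low-degree polynomials transfer in this regime, observed that ReLU networks fail to, and asked whether their inequality extends beyond polynomials.

We show that it extends to smooth neural networks. Our main result is that a one-hidden-layer network of width $k$, with sigmoid, tanh, softplus, SiLU, SwiGLU, erf or GELU units, satisfies \emph{the transfer inequality of a polynomial of degree $\poly(k,B)$}, where $B$ bounds the pre-activations on most source inputs. For the first five of these units the degree is $O(k^2\log k+kB)$, whereas the classical route gives $2^k$ for sigmoids. The inequality does not depend on the input dimension, on the output weights, or on any separation between neurons. We apply it to Gaussian mean shifts, truncated covariates and classification.

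For deep tanh networks with $s$ neurons we prove the inequality on bounded domains with degree $2^{O(s^2)}$, and we show that an exponential degree is necessary there.

The main technical step is a Remez inequality, and hence a Carbery--Wright inequality, for networks. It rests on a stable way of reading a cluster of neurons from its complex poles of prime index.
\end{abstract}

\maketitle

\section{Introduction}

In transfer learning, a regressor $\hat f$ is trained on inputs from a \emph{source} distribution $P$ on $\R^n$ and is then used on inputs from a \emph{target} distribution $Q$. If $f^\star$ is the true regression function, one would like the source error $\E_P(\hat f-f^\star)^2$ to control the target error $\E_Q(\hat f-f^\star)^2$. A change of measure achieves this at the price $\|dQ/dP\|_\infty$. That price is infinite as soon as the target visits a region that the source does not.

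Kalavasis, Zadik and Zampetakis \cite{KZZ24} showed that polynomials avoid this obstacle. If $\hat f$ and $f^\star$ have degree $d$, then
\begin{equation}\label{eq:kzz}
\E_Q(\hat f-f^\star)^2\le C_d\cdot\inf_{\mu\in\calL}\ratio{Q}{\mu}\ratio{P}{\mu}^{2d}\cdot\E_P(\hat f-f^\star)^2,
\end{equation}
where $\calL$ is the set of log-concave distributions on $\R^n$. The measure $\mu$ serves as a bridge between $P$ and $Q$, so their supports may be disjoint. The bound is linear in the source error, and it holds for every estimator in the class, however it was trained.

The proof of \eqref{eq:kzz} uses the Carbery--Wright inequality \cite{CW01}, which is a statement about polynomials. In the experiments of \cite{KZZ24}, ReLU networks did not extrapolate. Its authors asked whether \eqref{eq:kzz} can be extended beyond polynomials, and whether the failure of networks is structural. We address the following question.
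\begin{center}
\emph{Do neural networks satisfy a transfer inequality, and what plays the role of the degree?}
\end{center}

\subsection{Summary of Contributions}
Smooth networks do satisfy such an inequality. With one hidden layer, the role of the degree is played by a small power of the width.\medskip

\noindent\textbf{Transferability of One-Hidden-Layer Networks.}
\begin{inftheorem}[See Theorem \ref{thm:main}]\label{inf:1}
Let $\hat f$ and $f^\star$ be one-hidden-layer networks of width $k$ with the same activation, taken from sigmoid, tanh, softplus, SiLU, SwiGLU, erf and GELU. Suppose that all their pre-activations lie in $[-B,B]$ with probability at least $3/4$ under $P$. Then, for some $D=\poly(k,B)$ and every $Q$,
\[
\E_Q(\hat f-f^\star)^2\le 4(32D)^{2D}\cdot\inf_{\mu\in\calL}\ratio{Q}{\mu}\ratio{P}{\mu}^{2D}\cdot\E_P(\hat f-f^\star)^2 .
\]
For the first five activations, $D=O(k^2\log(2k)+kB)$.
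\end{inftheorem}

This is \eqref{eq:kzz} with $D$ in place of $d$. We comment on the hypotheses and on the size of $D$.
\begin{description}
\item[The hypotheses] The output weights are arbitrary, and neurons may be arbitrarily close to each other. This matters because a good estimator makes $\hat f-f^\star$ a sum of terms that nearly cancel. The bound $B$ concerns only the source. On the target the pre-activations may be unbounded.
\item[The degree] For sigmoid networks the exponent must be at least $k-1$, and the coefficient must be at least $e^{\Omega(kB)}$ even when the density ratios are constant (Proposition \ref{prop:lower}). So for $B\ge k\log(2k)$ and constant density ratios, the logarithm of our coefficient is optimal up to a logarithmic factor.
\end{description}

We give three applications.
\begin{enumerate}
\item \textbf{Gaussian Mean Shifts.} Shifting a Gaussian source by a vector $m$ costs a factor polynomial in $\|m\|$.
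\item \textbf{Truncated Covariates.} The error on an arbitrary, unknown set of positive mass controls the error on the whole log-concave population.
\item \textbf{Classification.} With logistic labels, the excess cross-entropy on the source controls the excess classification error on the target.
\end{enumerate}\medskip

\noindent\textbf{Transferability of Deep Networks.}
Depth does not destroy transferability, but it raises the degree.
\begin{inftheorem}[See Theorem \ref{thm:deep}]\label{inf:2}
On bounded convex domains, tanh networks of any depth with $s$ neurons satisfy a transfer inequality with degree $2^{O(s^2)}$. The remaining factor is explicit in the norms of the hidden weights. Some networks with $s$ neurons require degree $3^{s/2}$.
\end{inftheorem}

\noindent\textbf{Techniques.}
By localization \cite{NSV02}, it suffices to prove a Remez inequality along lines. On a line, a tanh neuron is a meromorphic function whose poles form a vertical arithmetic progression. We group the steepest neurons into clusters of nearly equal parameters. Each neuron can interfere with a cluster at no more than one \emph{prime} position of the progression. Contour integrals at the other prime positions recover the moments of the cluster, and these moments bound its contribution however large its weights are. We then remove the clusters one scale at a time. Hadamard's three-circles theorem shows that the costs of the removals add up rather than multiply. For erf and GELU we use a Wronskian factorization instead. For deep networks we combine Khovanskii's theorem with a length--area estimate.

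\subsection{A Motivating Example: Smooth vs.\ ReLU Activations}
Let $P=\calU[-1,0]$ and $Q=\calU[0,1]$, where $\calU$ denotes the uniform distribution. The networks $\max\{t,0\}$ and $0$ agree on the source and differ on the target. So the failure of ReLU networks is structural, and one neuron is enough to cause it.

Now let $f=\sum_{j\le k}a_j\sigma(w_jt+b_j)$, where $\sigma$ is the sigmoid and $|w_j|,|b_j|\le1$. Analytic continuation bounds $\E_Qf^2$ by a fractional power of $\E_Pf^2$, with a factor that grows with $\sum_j|a_j|$. To obtain a linear bound, one can clear denominators and apply Nazarov's form of Tur\'an's lemma \cite{Naz93}. The numerator is an exponential sum with $2^k$ terms, so the resulting coefficient is doubly exponential in $k$. Informal Theorem \ref{inf:1} gives the coefficient $\exp(O(k^2\log^2(2k)))$.

\subsection{Related Work}
Transfer without a bounded density ratio was studied for classification in \cite{KM18,HK19}. The work closest to ours is \cite{KZZ24}, whose use of a log-concave bridge we follow.\medskip

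\noindent\textbf{Extrapolation.}
The behavior of ReLU networks away from the data is analyzed in \cite{XZL21}, and \cite{DM23} treats nonlinear models when source and target have overlapping marginals. Error bounds for particular estimators are proved in \cite{DT19,ABW26} for analytic functions and in \cite{WZS26} for polynomial and kernel regression. Our inequality compares the two errors of every network in the class.\medskip

\noindent\textbf{Remez Inequalities and Anti-Concentration.}
Nazarov, Sodin and Volberg \cite{NSV02} showed that a Remez inequality on lines yields dimension-free distributional bounds. Compact analytic families satisfy uniform doubling inequalities \cite{FN95,RY97}. On bounded domains this points to the existence of \emph{some} degree for each architecture, without a useful bound on it. To our knowledge, no Remez or Carbery--Wright inequality with degree polynomial in the width was known for these networks.\medskip

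\noindent\textbf{Identifiability.}
Sigmoidal networks are determined by their outputs up to symmetries \cite{Sus92}, and poles have long been used to prove such results \cite{Fef94,VB21}. Prime indices appear in the linear independence proof of \cite{XX25}, and stable sampling of tanh networks is studied in \cite{GT26}. Our Lemma \ref{lem:isolate} is a quantitative form of the pole argument that survives the collision of neurons. Its moment step comes from Tur\'an's power sum method \cite{Tur84}.\medskip

\noindent\textbf{Zero Counting.}
Wronskian factorizations go back to Frobenius and P\'olya, and they are used to count zeros in \cite{VP75,KPT15}. Khovanskii's theory \cite{Kho91} was applied to sigmoidal networks in \cite{KM97}. The passage from valence to growth is classical \cite{Hay94,RY97}.

\subsection{Overview}
Sections \ref{sec:shallow} and \ref{sec:deep} state the results for shallow and deep networks, and Section \ref{sec:apps} gives the applications. Sections \ref{sec:proofs} and \ref{sec:deepproof} prove the theorems. Appendix \ref{app} proves the lower bounds and the corollaries.

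\section{Transfer Learning for One-Hidden-Layer Networks}\label{sec:shallow}

\subsection{Notation \& Definitions}
We write $\calL$ for the set of probability distributions on $\R^n$ with a log-concave density, and $|S|$ for the length of a subset $S$ of a line. We set $\|dP/d\mu\|_\infty=\infty$ if $P$ is not absolutely continuous with respect to $\mu$. All constants in $O(\cdot)$ are absolute. Let $\sigma(u)=1/(1+e^{-u})$, and let $\Phi$ be the standard normal distribution function.

\begin{definition}\label{def:net}
Let $\ell_1,\dots,\ell_k$ be affine functions on $\R^n$, let $p_0,\dots,p_k$ be real polynomials of degree at most two, and let $c_j\in\R$. A network of width $k$ is of \emph{logistic type} or of \emph{Gaussian type} if it has the respective form
\[
f=p_0+\sum_{j=1}^k\Big(p_j\,\sigma(\ell_j)+c_j\log(1+e^{\ell_j})\Big),\qquad f=p_0+\sum_{j=1}^kp_j\,\Phi(\ell_j).
\]
For $B\ge1$ we put $K_B=\{x\in\R^n:|\ell_j(x)|\le B\text{ for all }j\}$.
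\end{definition}

The logistic type covers sigmoid and softplus units, $\tanh\ell=2\sigma(2\ell)-1$, SiLU units $\ell\sigma(\ell)$, and SwiGLU units $\ell'\ell\sigma(\ell)$ with $\ell'$ affine. The Gaussian type covers erf units and GELU units $\ell\Phi(\ell)$. The difference of two networks of width $k$ and the same type is a network of width $2k$ of that type.

For a sufficiently large absolute constant $C$, we define the \emph{effective degree}
\begin{equation}\label{eq:degree}
D(k,B)=\begin{cases}C\,(k^2\log(2k)+kB)&\text{for the logistic type},\\ C\,(k^3\log(2k)+kB^2)&\text{for the Gaussian type}.\end{cases}
\end{equation}

\subsection{Main Inequality}

\begin{theorem}[Transferability of Networks]\label{thm:main}
Let $f$ be a network of width $k$ of either type, and let $P,Q$ be distributions on $\R^n$ with $P(K_B)\ge3/4$. Put $D=D(k,B)$. For every $q\ge1$ and every $\mu\in\calL$ for which the two density ratios below are finite,
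\[
\E_Q|f|^q\le4\,(16qD)^{qD}\cdot\ratio{Q}{\mu}\ratio{P}{\mu}^{qD}\cdot\E_P|f|^q .
\]
\end{theorem}

Informal Theorem \ref{inf:1} is the case $f=\hat f-f^\star$ and $q=2$. If $Q$ is log-concave we may take $\mu=Q$, and only the inverse ratio $dP/dQ$ remains. Theorem \ref{thm:main} follows from an anti-concentration inequality, which in turn follows from an inequality on lines.

\begin{theorem}[Carbery--Wright Inequality for Networks]\label{thm:cw}
Let $f\not\equiv0$ be a network of width $k$ of either type, and put $D=D(k,B)$. For all $\mu\in\calL$, $q\ge1$ and $\gamma\ge0$,
\[
\mu\{x\in K_B:|f(x)|\le\gamma\}\le8qD\left(\frac{\gamma}{\|f\|_{L^q(\mu)}}\right)^{1/D}.
\]
\end{theorem}

\begin{theorem}[Remez Inequality for Networks]\label{thm:remez}
Let $f$ be a network of width $k$ of either type. For every segment $J\subset\R^n$ and every measurable $S\subseteq J\cap K_B$ of positive length,
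\[
\sup_J|f|\le\left(\frac{4|J|}{|S|}\right)^{D(k,B)}\sup_S|f| .
\]
\end{theorem}

The segment $J$ need not lie in $K_B$. This is what allows unbounded targets in Theorem \ref{thm:main}.

\section{Transfer Learning for Deep Networks}\label{sec:deep}

\subsection{Main Inequality}
A feedforward tanh network with $s$ neurons is given by
\begin{equation}\label{eq:deepnet}
\zeta_j=\langle w_j,x\rangle+b_j+\sum_{l<j}A_{jl}\tanh\zeta_l\quad(1\le j\le s),\qquad f=a_0+\sum_{j=1}^sa_j\tanh\zeta_j .
\end{equation}
Its depth is the largest number of neurons on a path of nonzero weights $A_{jl}$. Sigmoid networks can be rewritten in this form. The difference of two such networks is again one, and its depth is the larger of the two depths.

\begin{theorem}[Transferability of Deep Networks]\label{thm:deep}
There is $D=2^{O(s^2)}$, depending only on $s$, with the following property. Let $f$ be as in \eqref{eq:deepnet}, of depth $L$, and let $K\subseteq\R^n$ be closed and convex. Suppose that $B,W\ge1$ satisfy
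\[
|\langle w_j,x-x'\rangle|\le B\quad\text{and}\quad\sum_l|A_{jl}|\le W\qquad\text{for all $j$ and all $x,x'\in K$}.
\]
Put $\Lambda=B(3W)^{L-1}$. For every $q\ge1$, every $\mu\in\calL$ supported on $K$, and all $P,Q$ with bounded densities with respect to $\mu$,
\[
\E_Q|f|^q\le4\,e^{qD\Lambda}(16qD)^{qD}\cdot\ratio{Q}{\mu}\ratio{P}{\mu}^{qD}\cdot\E_P|f|^q .
\]
\end{theorem}

The biases and the output weights are unrestricted, and the exponent does not depend on any of the weights.

\subsection{Lower Bounds}
Width, depth and the scale of the pre-activations must all enter these inequalities, already for $n=1$.

\begin{proposition}\label{prop:lower}
Let $P_\eps=\calU[-\eps,\eps]$ and $Q=\calU[-1,1]$, so that $\|dP_\eps/dQ\|_\infty=1/\eps$ for $\eps\le1$.
\begin{enumerate}
\item There is a sigmoid network $f\not\equiv0$ of width $k$, with $K_2\supseteq[-1,1]$, such that $\E_Q|f|/\E_{P_\eps}|f|\ge c_f\,\eps^{-(k-1)}$ for some $c_f>0$ and all $\eps\le1$.
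\item There is a tanh network $f\not\equiv0$ of depth $L$ with $2L$ neurons such that $\E_Q|f|/\E_{P_\eps}|f|\ge c_f\,\eps^{-3^L}$ for some $c_f>0$ and all $\eps\le1$.
\item For $B\ge8$, let $P'=\calU[-B,-B/2]$ and $Q'=\calU[-B,B]$, so that $\|dP'/dQ'\|_\infty=4$. There is a sigmoid network $f\not\equiv0$ of width $k$ with $P'(K_B)=1$ and $\E_{Q'}|f|\ge e^{kB/8}\,\E_{P'}|f|$.
\end{enumerate}
\end{proposition}

\section{Applications}\label{sec:apps}
In this section $\hat f$ and $f^\star$ are networks of logistic type and width $k$, and the $\ell_j$ range over the $2k$ pre-activations of the two networks. The same statements hold for the Gaussian type with the corresponding degree.

\subsection{Gaussian Mean Shifts}
\begin{corollary}\label{cor:shift}
Let $P=\calN(0,I)$ and $Q=\calN(m,I)$. Suppose that $\ell_j(x)=\langle w_j,x\rangle+b_j$ with $\|w_j\|_2\le1$ and $|b_j|\le1$. Then, with $D=O(k^2\log(2k))$,
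\[
\E_Q(\hat f-f^\star)^2\le4(32D)^{2D}(1+\|m\|_2)^{2D+1}\,\E_P(\hat f-f^\star)^2 .
\]
\end{corollary}

\subsection{Truncated Covariates}
\begin{corollary}\label{cor:trunc}
Let $Q\in\calL$ satisfy $\E_Q\ell_j^2\le1$ for all $j$. Let $P$ be $Q$ conditioned on any measurable set of mass $\alpha>0$. Then, with $D=O(k^2\log(2k)+k\log(1/\alpha))$,
\[
\E_Q(\hat f-f^\star)^2\le4(32D/\alpha)^{2D}\,\E_P(\hat f-f^\star)^2 .
\]
\end{corollary}

\subsection{Classification}
Noiseless classification does not transfer in general, even for thresholds on the line \cite{KZZ24}. Logistic labels carry more information. Suppose that $\Pr[y=1\mid x]=\sigma(f^\star(x))$ under both distributions. Let $\eps$ be the cross-entropy loss of $\sigma(\hat f)$ under $P$, minus that of $\sigma(f^\star)$.

\begin{corollary}\label{cor:class}
Suppose that $P\{x\in K_B:|f^\star(x)|\le M\}\ge3/4$, and put $D=D(2k,B)$. For every $\mu\in\calL$ with finite density ratios, the classification error of $\mathbf 1\{\hat f\ge0\}$ under $Q$ exceeds the Bayes error by at most
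\[
8e^M(16D)^D\ratio{Q}{\mu}\ratio{P}{\mu}^{D}\sqrt\eps .
\]
\end{corollary}

\section{Proofs for One-Hidden-Layer Networks}\label{sec:proofs}

\subsection{The Proofs of Theorems \ref{thm:main} and \ref{thm:cw}}
We first deduce these two theorems from Theorem \ref{thm:remez}. The tool is the geometric Kannan--Lov\'asz--Simonovits lemma.

\begin{proposition}[{\cite[\S1]{NSV02}}]\label{prop:nsv}
Let $\mu\in\calL$, let $F$ be convex with $\mu(F)=1$, let $E\subseteq F$ be closed, and let $\lambda>1$. Let $E_\lambda$ be the set of $x\in E$ such that $|E\cap J|\ge(1-1/\lambda)|J|$ for every segment $J$ with $x\in J\subseteq F$. Then $\mu(E_\lambda)\le\mu(E)^\lambda$.
\end{proposition}

\begin{lemma}\label{lem:lift}
Let $K\subseteq F$ be closed convex sets, let $f$ be continuous, and let $A,D\ge1$. Suppose that
\begin{equation}\label{eq:remezA}
\sup_J|f|\le A\,(4|J|/|S|)^D\sup_S|f|
\end{equation}
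for all segments $J\subseteq F$ and all measurable $S\subseteq J\cap K$ of positive length. Let $\mu\in\calL$ be supported on $F$, and let $q\ge1$.
\begin{enumerate}
\item If $\mu\{x\in K:|f(x)|\le\gamma\}\ge\alpha>0$, then $\|f\|_{L^q(\mu)}\le A\gamma\,(8qD/\alpha)^D$.
\item If $P(K)\ge3/4$ and $\rho=\|dP/d\mu\|_\infty<\infty$, then $\E_\mu|f|^q\le4A^q(16qD\rho)^{qD}\,\E_P|f|^q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\gamma'>\gamma$, and let $U=\{x\in\operatorname{int}K:|f(x)|<\gamma'\}$. The boundary of $K$ is $\mu$-null, so $\mu(U)\ge\alpha$. Apply Proposition \ref{prop:nsv} to $E=F\setminus U$. If $x\in F\setminus E_\lambda$, then either $x\in U$, or $x$ lies on a segment $J\subseteq F$ with $|U\cap J|>|J|/\lambda$. In both cases $|f(x)|\le A(4\lambda)^D\gamma'$. Therefore
\[
\mu\{|f|>A(4\lambda)^D\gamma'\}\le(1-\alpha)^\lambda\le e^{-\alpha\lambda}\qquad(\lambda>1).
\]
So $|f|$ is stochastically dominated by $A\gamma'(4(1+\xi)/\alpha)^D$, where $\xi$ is a standard exponential variable. Since $\|1+\xi\|_{L^{qD}}\le2qD$, letting $\gamma'\downarrow\gamma$ proves (1).

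For (2), take $\gamma=(4\,\E_P|f|^q)^{1/q}$. By Markov's inequality, the set $\{x\in K:|f(x)|\le\gamma\}$ has $P$-mass at least $1/2$. Hence it has $\mu$-mass at least $1/(2\rho)$, and (1) applies.
\end{proof}

Theorem \ref{thm:remez} is \eqref{eq:remezA} with $A=1$, $F=\R^n$ and $K=K_B$. Part (1) of the lemma then gives Theorem \ref{thm:cw}. Part (2), together with $\E_Q|f|^q\le\|dQ/d\mu\|_\infty\E_\mu|f|^q$, gives Theorem \ref{thm:main}. The rest of this section proves Theorem \ref{thm:remez}.

\subsection{Two Univariate Lemmas}

\begin{definition}
Let $D\ge1$. A real-analytic function $g:\R\to\R$ is \emph{$D$-regular} if $g\equiv0$, or if $g$ has at most $D$ zeros in $[-1,1]$ and
\begin{equation}\label{eq:regular}
\max_{|t|\le T}|g(t)|\le(4T/|S|)^D\sup_S|g|
\end{equation}
for all $T\ge1$ and all measurable $S\subseteq[-1,1]$ of positive length.
\end{definition}

Since $4T/|S|\ge2$, a factor $e^{O(D)}$ in \eqref{eq:regular} can be absorbed by multiplying $D$ by a constant. The next lemma is standard.

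\begin{lemma}[Doubling Implies Remez]\label{lem:doubling}
Let $F\not\equiv0$ be holomorphic near $\{|z|\le10\}$, and suppose that $\max_{|z|\le10}|F|\le e^d\max_{|z|\le1}|F|$ with $d\ge1$. Then $F$ has at most $2d$ zeros in $[-1,1]$. Moreover, for every measurable $S\subseteq[-1,1]$ of positive length,
\[
\max_{|z|\le1}|F|\le(4/|S|)^{O(d)}\sup_S|F| .
\]
\end{lemma}

\begin{proof}
Normalize so that $\max_{|z|\le1}|F|=|F(z_0)|=1$ with $|z_0|\le1$. By Jensen's formula on the disc $|z-z_0|\le9$, the number $N$ of zeros in $|z-z_0|\le4$ is at most $d/\log(9/4)\le2d$. Write $F=pG$, where $p$ is the monic polynomial with these zeros.

By the maximum principle, $|G|\le e^d5^{-N}$ on $|z-z_0|\le9$. Also $|G(z_0)|\ge4^{-N}$. So $d-N\log5-\log|G|$ is a nonnegative harmonic function on $|z-z_0|<4$, and its value at $z_0$ is at most $d$. By Harnack's inequality it is at most $3d$ on $[-1,1]$. Thus $|G|\ge e^{-2d}5^{-N}$ on $[-1,1]$. P\'olya's inequality for monic polynomials gives $\sup_S|p|\ge(|S|/4)^N$. Hence $\sup_S|F|\ge e^{-2d}(|S|/20)^{2d}$.
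\end{proof}

\begin{lemma}[Integration]\label{lem:integrate}
If $g'$ is $D$-regular, then $g$ is $O(D)$-regular.
\end{lemma}

\begin{proof}
We may assume that $g'\not\equiv0$. Then $[-1,1]$ splits into at most $D+1$ intervals on which $g$ is strictly monotone, which bounds the number of zeros. Let $\gamma=\sup_S|g|$. Each of these intervals contributes at most $2\gamma$ to $\int_S|g'|$. So $|g'|\le4(D+1)\gamma/|S|$ on a subset of $S$ of length at least $|S|/2$. Applying \eqref{eq:regular} to $g'$ and this subset, and integrating from a point of $S$, we obtain
\[
\max_{|t|\le T}|g|\le\gamma+2T\,(8T/|S|)^D\cdot\frac{4(D+1)\gamma}{|S|}\le(4T/|S|)^{O(D)}\gamma .\qedhere
\]
\end{proof}

\subsection{Isolating the Steepest Neurons}\label{sec:isolate}
In this subsection and the next we consider functions
\begin{equation}\label{eq:tanhsum}
g(z)=a_0+\sum_ja_j\tanh(w_jz+b_j),\qquad w_j>0,\quad|b_j|\le B,
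\end{equation}
with at most $k$ neurons. Put $t_j=-b_j/w_j$, $y_j=\pi/(2w_j)$ and $r_j=a_j/w_j$. Then $|t_j|\le By_j$, and the $j$-th term equals $r_j\,\tau(z;t_j,y_j)$, where
\[
\tau(z;t,y)=\frac{\pi}{2y}\tanh\frac{\pi(z-t)}{2y}.
\]
The function $\tau(\cdot\,;t_j,y_j)$ has simple poles of residue $1$ at the points $t_j+\ii my_j$, with $m$ an odd integer. We call these points \emph{the poles of neuron $j$}, whether or not they cancel in $g$. For a set $\calA$ of neurons, $g_\calA$ denotes the sum of the corresponding terms.

Let $h$ be the $2k$-th odd prime, so that $h=O(k\log(2k))$. We fix
\[
H=10(h+B),\qquad\eta=\frac1{100k},\qquad\delta=\frac{1}{10^5(kH)^3}.
\]
For $\zeta=x+\ii y$ we have $|\cosh\zeta|^2=\sinh^2x+\cos^2y$. If $\operatorname{d}(\zeta)$ is the distance from $\zeta$ to the zeros of $\cosh$, it follows that, for an absolute constant $c>0$,
\begin{equation}\label{eq:cosh}
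\max\big\{|\cos y|,\ c\min\{1,\operatorname{d}(\zeta)\}\big\}\le\frac{|\cosh\zeta|}{\cosh x}\le1,\qquad|\tanh\zeta|\le\frac1{c\min\{1,\operatorname{d}(\zeta)\}}.
\end{equation}

The following lemma is the heart of the proof. It says that the steepest neurons cannot be much larger than the whole network, whatever the other neurons are.

\begin{lemma}[Isolation]\label{lem:isolate}
Let $g$ be as in \eqref{eq:tanhsum}, with $\min_jy_j=1$. Let $\Gamma$ be the supremum of $|g(z)|$ over the points with $|z|\le H$ that are at distance at least $\delta/2$ from the poles of all neurons. Then there is a set $\calA$ of neurons with $\{j:y_j\le3/2\}\subseteq\calA\subseteq\{j:y_j\le2\}$ such that
\[
|g_\calA(z)|\le\delta^{-O(|\calA|)}\,\Gamma
\]
for all real $z$, and for all $z$ with $|z|\le3H$ at distance at least $\eta$ from the poles of the neurons in $\calA$.
\end{lemma}

\begin{proof}
Join two neurons if their points $(t_j,y_j)\in\R^2$ are at distance at most $\delta$, and call the connected components \emph{clusters}. A cluster has diameter at most $k\delta$. Let $\calA$ be the union of the clusters that contain a neuron with $y_j\le3/2$. It suffices to prove $|g_\calC(z)|\le\delta^{-O(s)}\Gamma$ for each such cluster $\calC$, where $s=|\calC|$.

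Fix a neuron of $\calC$ with parameters $(t_0,y_0)$ and $1\le y_0\le3/2$. For $j\in\calC$, write $(t_j,y_j)=(t_0+u_j,y_0+v_j)$. Then $|u_j|,|v_j|\le k\delta$. For complex $\alpha,\beta$ and integers $d\ge0$, define
\[
T_d(\alpha,\beta)=\sum_{j\in\calC}r_j(\alpha u_j+\beta v_j)^d .
\]

\emph{Step 1: many primes are free of interference.} Let $m\le h$ be an odd prime. Say that a neuron $l$, inside or outside $\calC$, \emph{spoils} $m$ if $|my_j-m'y_l|\le\delta$ for some $j\in\calC$ and some odd integer $m'\ne m$. In that case
\[
|my_0-m'y_l|\le2hk\delta,\qquad\text{and hence}\qquad0<m'<2m,
\]
because $y_l\ge1$ and $1\le y_0\le3/2$. Suppose that $l$ spoils two distinct primes $m_1,m_2$, with witnesses $m_1',m_2'$. Then
\[
|m_1m_2'-m_2m_1'|\,y_l=\big|m_1(m_2'y_l-m_2y_0)+m_2(m_1y_0-m_1'y_l)\big|\le4h^2k\delta<1 .
\]
So $m_1m_2'=m_2m_1'$, and $m_1$ divides $m_1'$. This contradicts $0<m_1'<2m_1$ and $m_1'\ne m_1$. Each neuron therefore spoils at most one prime, and at least $k$ of the $2k$ odd primes up to $h$ are unspoiled.

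\emph{Step 2: residues.} Let $m$ be unspoiled, and let $Z=\{t_j+\ii my_j:j\in\calC\}$. Consider a pole $t_l+\ii m'y_l$ with $m'\ne m$ or $l\notin\calC$. Its distance from $Z$ exceeds $\delta$. For $m'\ne m$ this holds because $m$ is unspoiled. For $m'=m$ it holds because $l$ lies in another cluster and $m\ge1$.

Let $V$ be the union of the open discs of radius $\delta/2$ centered at the points of $Z$, and put $z_0=t_0+\ii my_0$. The boundary $\partial V$ has length at most $\pi k\delta$. Its points are at distance at least $\delta/2$ from all poles, and they satisfy $|z|\le2B+2h+1\le H$ and $|z-z_0|\le1$. The residue theorem gives
\begin{equation}\label{eq:residue}
|T_d(1,\ii m)|=\left|\frac1{2\pi\ii}\oint_{\partial V}g(z)(z-z_0)^d\,dz\right|\le\Gamma\qquad(d\ge0).
\end{equation}

\emph{Step 3: the low moments.} Let $d<s$, and choose $d+1\le k$ unspoiled primes. The polynomial $T_d$ is homogeneous of degree $d$. Lagrange interpolation over the chosen primes gives
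\[
T_d(\alpha,\beta)=\sum_mT_d(1,\ii m)\prod_{m'\ne m}\frac{\beta-\ii m'\alpha}{\ii(m-m')} .
\]
By \eqref{eq:residue}, $|T_d(\alpha,\beta)|\le(d+1)(1+h)^d\,\Gamma\le(4h)^s\,\Gamma$ whenever $|\alpha|,|\beta|\le1$.

\emph{Step 4: all moments.} Fix $|\alpha|,|\beta|\le1$. The $s$ numbers $\lambda_j=\alpha u_j+\beta v_j$ have modulus at most $2k\delta$. The sequence $T_d=\sum_jr_j\lambda_j^d$ satisfies the linear recurrence with characteristic polynomial $\prod_j(X-\lambda_j)$. Hence
\[
|T_d|\le\sum_{l=1}^s\binom sl(2k\delta)^l\,|T_{d-l}|\qquad(d\ge s).
\]
Put $\kappa=4k^2\delta$, so that $\delta\le\kappa\le1$. Since $4h\le1/\delta$, Step 3 gives $|T_d|\le\delta^{-2s}\Gamma\kappa^d$ for $d<s$. Since $(1+2k\delta/\kappa)^s-1\le e^{1/2}-1<1$, induction extends this bound to all $d$. Cauchy's estimate for the coefficient of $\alpha^a\beta^b$ in $T_{a+b}$ now yields
\begin{equation}\label{eq:moments}
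\Big|\sum_{j\in\calC}r_ju_j^av_j^b\Big|\le\delta^{-2s}\,\Gamma\,\kappa^{a+b}\qquad(a,b\ge0).
\end{equation}

\emph{Step 5: expansion in the parameters.} Fix $z$ as in the statement, and let $\varrho=\eta/(64H)$. Note that $\kappa\le\varrho/2$. For complex $u,v$ with $|u|,|v|\le\varrho$, put
\[
\zeta_0=\frac{\pi(z-t_0)}{2y_0},\qquad\zeta=\frac{\pi(z-t_0-u)}{2(y_0+v)} .
\]
Then
\[
|\zeta-\zeta_0|=\frac{|v\zeta_0+\pi u/2|}{|y_0+v|}\le4\varrho(1+|\zeta_0|).
\]
If $z$ is real, then $\operatorname d(\zeta_0)\ge(1+|\zeta_0|)/2$, and so $\operatorname d(\zeta)\ge1/4$. In the other case, $1+|\zeta_0|\le7H$ and $\operatorname d(\zeta_0)\ge\eta$, and so $\operatorname d(\zeta)\ge\eta/2$.

By \eqref{eq:cosh}, the function $G(u,v)=\tau(z;t_0+u,y_0+v)$ is holomorphic on this polydisc and is $O(1/\eta)$ there. Its Taylor coefficients satisfy $|G_{ab}|\le O(1/\eta)\,\varrho^{-a-b}$. Using \eqref{eq:moments}, we conclude that
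\[
|g_\calC(z)|=\Big|\sum_{a,b\ge0}G_{ab}\sum_{j\in\calC}r_ju_j^av_j^b\Big|\le O(1/\eta)\,\delta^{-2s}\,\Gamma\sum_{a,b\ge0}2^{-a-b}\le\delta^{-O(s)}\Gamma .\qedhere
\]
\end{proof}

\subsection{Sums of Hyperbolic Tangents}

\begin{proposition}\label{prop:tanh}
Let $g(t)=a_0+\sum_{j\le k}a_j\tanh(w_jt+b_j)$ with real parameters satisfying $|w_j|+|b_j|\le B$. Then $g$ is $O(k^2\log(2k)+kB)$-regular.
\end{proposition}

\begin{proof}
We may assume that $g$ is not constant. After absorbing constant terms into $a_0$ and changing signs, $g$ has the form \eqref{eq:tanhsum}, with $y_j\ge1/B$ for all $j$. We show that $g$ is $O(kH)$-regular.

\emph{Step 1: the scales.} Put $g_1=g$. Suppose that $g_\nu$ has been defined and that its set $\calN_\nu$ of neurons is nonempty. Let $Y_\nu=\min_{j\in\calN_\nu}y_j$. The function $z\mapsto g_\nu(Y_\nu z)$ has the same biases as $g_\nu$, so Lemma \ref{lem:isolate} applies to it and gives a set $\calA_\nu$. Put $g_{\nu+1}=g_\nu-g_{\calA_\nu}$ and $\calN_{\nu+1}=\calN_\nu\setminus\calA_\nu$. After $N\le k$ steps we reach $g_{N+1}=a_0$. By construction $Y_{\nu+1}\ge\frac32Y_\nu$.

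Choose $R_\nu\in[HY_\nu,\frac32HY_\nu]$ so that the circles $|z|=R_\nu$ and $|z|=2R_\nu$ are at distance at least $\eta Y_\nu$ from the poles of the neurons in $\calA_\nu$. Such a choice exists. The relevant poles have at most $2kH$ distinct moduli, each modulus excludes a set of radii of length at most $3\eta Y_\nu$, and $6kH\eta<H/2$. We have $10\le R_1\le R_2\le\dots\le R_N$.

Define the cost of step $\nu$ by
\[
\Delta_\nu=\sum_{j\in\calN_\nu}\Big(\frac{HY_\nu}{y_j}+\log(1/\delta)\,\mathbf 1\{y_j\le5HY_\nu\}\Big).
\]
A neuron $j$ contributes only when $Y_\nu\le y_j$, and the $Y_\nu$ grow geometrically. So its total contribution is at most $3H+O(\log H\log(1/\delta))=O(H)$. Therefore
\begin{equation}\label{eq:cost}
\sum_{\nu=1}^N\Delta_\nu=O(kH).
\end{equation}

\emph{Step 2: clearing denominators.} Let
\[
e_j(z)=\frac{\cosh(w_jz+b_j)}{\cosh b_j},\qquad E_\nu=\prod_{j\in\calN_\nu}e_j,\qquad F_\nu=g_\nu E_\nu,\qquad\calM_\nu(R)=\max_{|z|\le R}|F_\nu(z)| .
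\]
The functions $F_\nu$ are entire. Let $|z|\le3HY_\nu$ and $j\in\calN_\nu$. We bound $e_j(z)$ using \eqref{eq:cosh}.
\begin{itemize}
\item We always have $|e_j(z)|\le e^{w_j|z|}$.
\item If $y_j>5HY_\nu$, then $w_j|z|\le1$, and $|e_j(z)|\ge e^{-w_j|z|}\cos(w_j|z|)\ge e^{-2w_j|z|}$.
\item If $y_j\le5HY_\nu$ and $z$ is at distance at least $\delta Y_\nu/2$ from the poles of neuron $j$, then $\operatorname d(w_jz+b_j)\ge\delta^2$, and $|e_j(z)|\ge c\,\delta^2e^{-w_j|z|}$.
\end{itemize}
Consequently, any subproduct of $E_\nu$ has modulus at most $e^{O(\Delta_\nu)}$ on $|z|\le3HY_\nu$. Its modulus is at least $e^{-O(\Delta_\nu)}$ at those points of this disc that are at distance at least $\delta Y_\nu/2$ from the poles of its neurons.

In particular, the quantity $\Gamma$ of Lemma \ref{lem:isolate} at step $\nu$ is at most $e^{O(\Delta_\nu)}\calM_\nu(R_\nu)$. Since $|\calA_\nu|\log(1/\delta)\le\Delta_\nu$, the lemma gives
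\begin{equation}\label{eq:block}
|g_{\calA_\nu}|\le e^{O(\Delta_\nu)}\calM_\nu(R_\nu)\qquad\text{on $\R$ and on the circles $|z|=R_\nu$ and $|z|=2R_\nu$}.
\end{equation}
We now evaluate the identity $F_\nu=g_{\calA_\nu}E_\nu+F_{\nu+1}\prod_{j\in\calA_\nu}e_j$ on the two circles. This yields
\begin{align}
\calM_{\nu+1}(R_\nu)&\le e^{O(\Delta_\nu)}\calM_\nu(R_\nu),\label{eq:inner}\\
\calM_\nu(2R_\nu)&\le e^{O(\Delta_\nu)}\big(\calM_\nu(R_\nu)+\calM_{\nu+1}(2R_\nu)\big).\label{eq:outer}
\end{align}

\emph{Step 3: the doubling exponents.} Put $d_\nu=\log_2\big(\calM_\nu(2R_\nu)/\calM_\nu(R_\nu)\big)$, with $d_\nu=0$ if $F_\nu\equiv0$ or $\nu=N+1$. By Hadamard's three-circles theorem, $\log\calM_\nu(R)$ is convex in $\log R$. Since $R_\nu\le R_{\nu+1}$ for $\nu<N$, and $F_{N+1}$ is constant, we get
\[
\calM_{\nu+1}(2R_\nu)\le2^{d_{\nu+1}}\calM_{\nu+1}(R_\nu)\qquad(1\le\nu\le N).
\]
Together with \eqref{eq:inner} and \eqref{eq:outer}, this gives $d_\nu\le d_{\nu+1}+O(\Delta_\nu)$. By \eqref{eq:cost}, $d:=\max_\nu d_\nu=O(kH)$. Put $R_0=1$ and $R_{N+1}=\infty$. Convexity then also gives
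\begin{equation}\label{eq:slope}
\calM_\nu(r')\le(r'/r)^d\,\calM_\nu(r)\qquad(0<r\le r'\le R_\nu,\ r'<\infty).
\end{equation}

\emph{Step 4: growth on the real line.} Applying \eqref{eq:slope} and \eqref{eq:inner} alternately, and using \eqref{eq:cost}, we find
\[
\calM_\nu(r)\le e^{O(kH)}r^d\calM_1(1)\qquad(R_{\nu-1}\le r\le R_\nu,\ r<\infty).
\]
Given $T\ge1$, choose $\nu$ with $R_{\nu-1}\le T<R_\nu$. For real $t$ with $|t|\le T$, write
\[
g(t)=\sum_{l<\nu}g_{\calA_l}(t)+\frac{F_\nu(t)}{E_\nu(t)} .
\]
We bound the sum by \eqref{eq:block}, noting that $R_l\le T$. Step 2 gives $|E_\nu(t)|\ge e^{-O(kH)}$. Hence
\begin{equation}\label{eq:growth}
\max_{|t|\le T}|g(t)|\le e^{O(kH)}\,T^d\,\calM_1(1).
\end{equation}

Finally, $R_1\ge10$, so \eqref{eq:slope} gives $\calM_1(10)\le10^d\calM_1(1)$. We apply Lemma \ref{lem:doubling} to $F_1$, and use $0<E_1\le e^{kB}$ on $[-1,1]$. It follows that $g$ has $O(kH)$ zeros in $[-1,1]$ and that $\calM_1(1)\le(4/|S|)^{O(kH)}\sup_S|g|$. Substituting this in \eqref{eq:growth} completes the proof.
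\end{proof}

\subsection{Sums of Gaussians}

\begin{proposition}\label{prop:gauss}
Let $g=\sum_{j\le k}p_je^{q_j}$, where $q_j(t)=-(w_jt+b_j)^2/2$ with $|w_j|+|b_j|\le B$, and the $p_j$ are real polynomials of degree at most four. Then $g$ is $O(k^3\log(2k)+kB^2)$-regular.
\end{proposition}

\begin{proof}
We may assume that $g\not\equiv0$. After discarding some terms and rescaling the others, we may also assume that the functions $\phi_j=p_je^{q_j}$ are linearly independent. Their Wronskians have the form
\[
W_j=\Wr(\phi_1,\dots,\phi_j)=\Pi_j\,e^{q_1+\dots+q_j},
\]
where $\Pi_j$ is a nonzero polynomial of degree at most $4j+\binom j2\le4k^2$. Put $W_0=\Pi_0=1$ and
\[
u_j=\frac{W_j}{W_{j-1}}=\frac{\Pi_j}{\Pi_{j-1}}e^{q_j},\qquad G_j=\frac{\Wr(\phi_1,\dots,\phi_j,g)}{W_j}.
\]
Then $G_0=g$ and $G_k=0$. Jacobi's identity for Wronskians gives
\begin{equation}\label{eq:frob}
G_j=u_j\,(G_{j-1}/u_j)'=G_{j-1}'-(u_j'/u_j)\,G_{j-1}.
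\end{equation}

Let $Z$ be the set of complex zeros of $\Pi_1\cdots\Pi_k$, so that $|Z|\le4k^3$. Put $\eps=1/(100k^3)$ and fix $T\ge10$. We can choose $x_0\in[-\frac14,\frac14]$, $x_1\in[T,T+1]$ and $y_1\in[10,11]$ so that the five lines $\re z=x_0$, $\re z=\pm x_1$ and $\im z=\pm y_1$ are at distance at least $\eps$ from $Z$. Every boundary point of the rectangle $\{|\re z|\le x_1,\ |\im z|\le y_1\}$ is reached from $x_0$ by a path inside these lines, of length at most $5T$, along which the real part is monotone.

Let $\zeta$ precede $z$ on such a path. By convexity, $(w_j\re\zeta+b_j)^2\le B^2+(w_j\re z+b_j)^2$. Also $|\im z|\le11$. So $\re(q_j(z)-q_j(\zeta))\le61B^2$. Comparing the linear factors of $\Pi_j$ and $\Pi_{j-1}$ at $z$ and at $\zeta$, we obtain
\[
|u_j(z)/u_j(\zeta)|\le U:=e^{61B^2}(1+5T/\eps)^{8k^2}.
\]
Integrating \eqref{eq:frob} along the path gives
\[
G_{j-1}(z)=\frac{u_j(z)}{u_j(x_0)}G_{j-1}(x_0)+\int_{x_0}^z\frac{u_j(z)}{u_j(\zeta)}G_j(\zeta)\,d\zeta .
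\]
By downward induction from $G_k=0$, we have $|g|\le k(5TU)^k\max_j|G_j(x_0)|$ on the path.

On the disc $|z-x_0|\le\eps/2$ we have $|u_j'/u_j|\le B^2+16k^2/\eps$. Apply \eqref{eq:frob} and Cauchy's estimate on concentric discs whose radii decrease by $\eps/(2k)$ at each step. This gives
\[
|G_j(x_0)|\le(B^2+18k^2/\eps)^k\max_{|z|\le1}|g| .
\]
By the maximum principle, on the whole rectangle,
\[
|g|\le e^{O(kB^2)}(kT)^{O(k^3)}\max_{|z|\le1}|g| .
\]
The rectangle contains $[-T,T]$ and the disc $|z|\le10$. The case $T=10$ supplies the hypothesis of Lemma \ref{lem:doubling} with $d=O(k^3\log(2k)+kB^2)$. That lemma and the last display, used with $\max\{T,10\}$, prove the proposition.
\end{proof}

\subsection{The Proof of Theorem \ref{thm:remez}}

\begin{proof}
The closed convex hull of $S$ is a segment contained in $J\cap K_B$. Parametrize the line so that this segment is $[-1,1]$. Then $\ell_j=w_jt+b_j$ with $|w_j|+|b_j|\le B$, and $J\subseteq[-|J|,|J|]$. So it suffices to prove \eqref{eq:regular} for the restriction of $f$ to the line, which we again call $f$.

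For the Gaussian type, $f'''$ has the form required by Proposition \ref{prop:gauss}. Three applications of Lemma \ref{lem:integrate} finish the proof.

For the logistic type, let $\psi$ be an antiderivative of $\log(1+e^u)$, so that $\psi''=\sigma$. Then
\[
\partial_b\psi(wt+b)=\log(1+e^{wt+b}),\qquad\partial_w^a\partial_b^{2-a}\psi(wt+b)=t^a\sigma(wt+b)\quad(a=0,1,2).
\]
Replace these derivatives by finite differences on the grid $(w_j+a\eps,\,b_j+a'\eps)$, with $a,a'\in\{0,1,2\}$ and $0<\eps\le1/4$. We obtain functions $f_\eps$ that converge to $f$ locally uniformly as $\eps\to0$. Each $f_\eps$ is $p_0$ plus a linear combination of at most $9k$ functions $\psi(wt+b)$ with $|w|+|b|\le B+1$.

Since $\sigma(u)=(1+\tanh(u/2))/2$, Proposition \ref{prop:tanh} applies to $f_\eps''$. By Lemma \ref{lem:integrate}, $f_\eps$ is $O(k^2\log(2k)+kB)$-regular. This bound does not depend on the coefficients of $f_\eps$, which may diverge as $\eps\to0$. Hence \eqref{eq:regular} passes to the limit.
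\end{proof}

\section{Proofs for Deep Networks}\label{sec:deepproof}

A \emph{Pfaffian chain} of order $r$ and degree $\alpha$ on $\R^N$ is a sequence of real-analytic functions $\varphi_1,\dots,\varphi_r$ such that each first partial derivative of $\varphi_j$ is a polynomial of degree at most $\alpha$ in $x,\varphi_1,\dots,\varphi_j$.

\begin{proposition}[Khovanskii \cite{Kho91}; see \cite{GV04}]\label{prop:kho}
Given such a chain, a system of $N$ polynomial equations of degree at most $\beta$ in $x,\varphi_1(x),\dots,\varphi_r(x)$ has at most $2^{r(r-1)/2}\beta^N(N\alpha+N\beta)^r$ nondegenerate solutions $x\in\R^N$.
\end{proposition}

We also use the following classical length--area estimate.

\begin{lemma}\label{lem:valence}
Let $F$ be nonconstant and holomorphic near $\{|z|\le3\}$, and suppose that $F$ takes almost every value at most $p$ times in this disc. Then $\max_{|z|\le2}|F|\le e^{18\pi^2p}\max_{|z|\le1}|F|$.
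\end{lemma}

\begin{proof}
Normalize so that $\max_{|z|\le1}|F|=1$, and put $M=\max_{|z|\le2}|F|$. Let $1<t<M$. Every circle $|z|=r$ with $2\le r\le3$ contains a point where $|F|>t$. So either the level set $\{|F|=t\}$ meets all these circles, or it separates the unit disc from one of them. In both cases its length inside $\{|z|\le3\}$ is at least $1$.

Let $\Omega=\{|z|\le3:1<|F(z)|<M\}$. The coarea formula, the Cauchy--Schwarz inequality and the change of variables $w=F(z)$ give
\[
\log M\le\int_\Omega\frac{|F'|}{|F|}\le\Big(9\pi\int_\Omega\frac{|F'|^2}{|F|^2}\Big)^{1/2}\le\big(9\pi\cdot2\pi p\log M\big)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deep}]
By Lemma \ref{lem:lift} with $F=K$, it suffices to prove \eqref{eq:remezA} with $A=e^{D\Lambda}$. Parametrize a segment $J\subseteq K$ by $z\in[0,1]$. The term $\langle w_j,x\rangle$ becomes an affine function of $z$ whose slope is at most $B$ in absolute value. We may assume that $f$ is not constant on $J$.

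\emph{Step 1: a strip of holomorphy.} If $|\im\zeta|\le1$, then $|\im\tanh\zeta|\le\tan|\im\zeta|\le2|\im\zeta|$. Let $|\im z|\le1/\Lambda$. By induction on $l$, a neuron at depth $l$ satisfies $|\im\zeta_j|\le B(3W)^{l-1}/\Lambda\le1$. So $f$ is holomorphic on this strip.

\emph{Step 2: valence.} Let $c$ be a regular value of $f$ on the strip. Regard \eqref{eq:deepnet} and $f=c$ as $s+1$ complex equations in $z,\zeta_1,\dots,\zeta_s$. Write $\zeta_j=x_j+\ii\arctan Y_j$ with $x_j,Y_j\in\R$, and put $X_j=\tanh x_j$. Then
\[
\tanh\zeta_j=\frac{X_j+\ii Y_j}{1+\ii X_jY_j}.
\]
Multiply each equation by the nonvanishing factor $\prod_j(1+\ii X_jY_j)$, and take real and imaginary parts. This gives $2s+2$ real equations in $2s+2$ real unknowns. They are polynomials of degree $O(s)$ in the unknowns and in the functions $X_j$, $(1+Y_j^2)^{-1}$ and $\arctan Y_j$. These functions form a Pfaffian chain of order $3s$ and degree $3$.

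The system \eqref{eq:deepnet} is triangular in the $\zeta_j$, so the complex Jacobian of the original equations at a solution is $\pm f'(z)\ne0$. Each solution of $f(z)=c$ in the strip therefore gives a nondegenerate real solution. By Proposition \ref{prop:kho}, there are at most $p=2^{O(s^2)}$ of them.

\emph{Step 3: propagation.} For real $x$, let $\calM(x,r)$ be the maximum of $|f|$ on the disc $|z-x|\le r$. Lemma \ref{lem:valence} gives $\calM(x,2r)\le e^{O(p)}\calM(x,r)$ whenever $3r<1/\Lambda$.

Divide $[0,1]$ into $N=\lceil15\Lambda\rceil$ intervals of length $2r=1/N$. In one of them, with center $x$, the set $S$ has relative length at least $|S|$. Four doublings give $\calM(x,10r)\le e^{O(p)}\calM(x,r)$. By Lemma \ref{lem:doubling},
\[
\calM(x,r)\le(4/|S|)^{O(p)}\sup_S|f| .
\]
For every real $x'$ we also have $\calM(x'\pm r,r)\le\calM(x',2r)\le e^{O(p)}\calM(x',r)$. After at most $2N$ such steps we obtain
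\[
\sup_J|f|\le e^{O(p\Lambda)}(4/|S|)^{O(p)}\sup_S|f| ,
\]
which is \eqref{eq:remezA} with $D=O(p)$ and $A=e^{D\Lambda}$.
\end{proof}

\section{Conclusion}
Transfer beyond bounded density ratios is not special to polynomials. It holds for one-hidden-layer networks with the smooth activations of Definition \ref{def:net}, with a degree polynomial in the width, and it holds for deep tanh networks with an exponential degree. The failure of ReLU networks comes from the activation. We leave three questions open.
\begin{enumerate}
\item For sigmoid networks with bounded $B$, the optimal degree lies between $k-1$ and $O(k^2\log k)$. Is it linear?
\item Our lower bound for deep networks uses large depth. Is the degree polynomial in the width for each fixed depth? Does Theorem \ref{thm:deep} extend to all log-concave targets?
\item Our inequalities hold for every training algorithm, and their coefficients are necessarily exponential in the worst case. Do gradient methods find networks with much smaller coefficients?
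\end{enumerate}

\begin{thebibliography}{WZS26}
\footnotesize
\bibitem[ABW26]{ABW26} B.~Adcock, S.~Brugiapaglia and X.~Wang. Into the danger zone: stable extrapolation in high-dimensional function and operator learning. arXiv:2609.36709, 2026.
\bibitem[CW01]{CW01} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.
\bibitem[DM23]{DM23} K.~Dong and T.~Ma. First steps toward understanding the extrapolation of nonlinear models to unseen domains. \emph{ICLR}, 2023.
\bibitem[DT19]{DT19} L.~Demanet and A.~Townsend. Stable extrapolation of analytic functions. \emph{Found. Comput. Math.} 19, 2019.
\bibitem[Fef94]{Fef94} C.~Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoam.} 10, 1994.
\bibitem[FN95]{FN95} C.~Fefferman and R.~Narasimhan. Bernstein's inequality and the resolution of spaces of analytic functions. \emph{Duke Math. J.} 81, 1995.
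\bibitem[GT26]{GT26} P.~Grohs and M.~Tr\"odler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.
\bibitem[GV04]{GV04} A.~Gabrielov and N.~Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. In \emph{Normal Forms, Bifurcations and Finiteness Problems in Differential Equations}, Kluwer, 2004.
\bibitem[Hay94]{Hay94} W.~K.~Hayman. \emph{Multivalent Functions}. Cambridge University Press, second edition, 1994.
\bibitem[HK19]{HK19} S.~Hanneke and S.~Kpotufe. On the value of target data in transfer learning. \emph{NeurIPS}, 2019.
\bibitem[Kho91]{Kho91} A.~G.~Khovanskii. \emph{Fewnomials}. American Mathematical Society, 1991.
\bibitem[KM97]{KM97} M.~Karpinski and A.~Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{J. Comput. System Sci.} 54, 1997.
\bibitem[KM18]{KM18} S.~Kpotufe and G.~Martinet. Marginal singularity, and the benefits of labels in covariate-shift. \emph{COLT}, 2018.
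\bibitem[KPT15]{KPT15} P.~Koiran, N.~Portier and S.~Tavenas. A Wronskian approach to the real $\tau$-conjecture. \emph{J. Symbolic Comput.} 68, 2015.
\bibitem[KZZ24]{KZZ24} A.~Kalavasis, I.~Zadik and M.~Zampetakis. Transfer learning beyond bounded density ratios. arXiv:2403.11963, 2024.
\bibitem[Naz93]{Naz93} F.~Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{Algebra i Analiz} 5, 1993.
\bibitem[NSV02]{NSV02} F.~Nazarov, M.~Sodin and A.~Volberg. The geometric Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for volumes of sublevel sets of polynomials, and distribution of zeroes of random analytic functions. \emph{Algebra i Analiz} 14, 2002. arXiv:math/0108212.
\bibitem[RY97]{RY97} N.~Roytwarf and Y.~Yomdin. Bernstein classes. \emph{Ann. Inst. Fourier} 47, 1997.
\bibitem[Sus92]{Sus92} H.~Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks} 5, 1992.
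\bibitem[Tur84]{Tur84} P.~Tur\'an. \emph{On a New Method of Analysis and Its Applications}. Wiley, 1984.
\bibitem[VB21]{VB21} V.~Vla\v{c}i\'c and H.~B\"olcskei. Affine symmetries and neural network identifiability. \emph{Adv. Math.} 376, 2021.
\bibitem[VP75]{VP75} M.~Voorhoeve and A.~J.~van der Poorten. Wronskian determinants and the zeros of certain functions. \emph{Indag. Math.} 37, 1975.
\bibitem[WZS26]{WZS26} J.~Wei, M.~Zampetakis and J.~Sous. Extrapolation across phase transitions with polynomial and kernel regression: error bounds and power-law scaling. arXiv:2611.38278, 2026.
\bibitem[XX25]{XX25} Y.~Xia and Z.~Xu. Finite samples for shallow neural networks. arXiv:2503.12744, 2025.
\bibitem[XZL21]{XZL21} K.~Xu, M.~Zhang, J.~Li, S.~Du, K.~Kawarabayashi and S.~Jegelka. How neural networks extrapolate: from feedforward to graph neural networks. \emph{ICLR}, 2021.
\end{thebibliography}

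\appendix
\section{Deferred Proofs}\label{app}

\subsection{The Proof of Proposition \ref{prop:lower}}
\begin{proof}
Choose distinct $b_1,\dots,b_k\in(0,1)$, and put $x=e^{-t}$. Then $\sigma(t+b_j)=1/(1+e^{-b_j}x)$. By partial fractions, $p(x)/\prod_j(1+e^{-b_j}x)$ is a linear combination of these $k$ neurons whenever $\deg p<k$.

For (1), take $p=(1-x)^{k-1}$. The network has a zero of order $k-1$ at $t=0$, so $\E_{P_\eps}|f|\le C_f\,\eps^{k-1}$.

For (2), note that $\tanh u-\frac12\tanh2u=u^3+O(u^5)$. The $L$-fold composition of this map is a network of depth $L$ with $2L$ neurons, and it has a zero of order $3^L$ at the origin.

For (3), take $p=1$, so that $f=\prod_j\sigma(t+b_j)$. Then $f\le e^{-k(B/2-1)}$ on $[-B,-B/2]$, and $f\ge2^{-k}$ on $[0,B]$. The ratio of the two expectations is at least $2^{-k-1}e^{k(B/2-1)}$, which is at least $e^{kB/8}$ for $B\ge8$.
\end{proof}

\subsection{The Proofs of Corollaries \ref{cor:shift} and \ref{cor:trunc}}
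\begin{proof}
For Corollary \ref{cor:shift}, a union bound gives $P(K_B)\ge3/4$ with $B=1+\sqrt{2\log(16k)}$. We use the bridge of \cite{KZZ24}, namely the log-concave density proportional to $\exp(-\dist(x,[0,m])^2/2)$. Its normalizing constant is $(2\pi)^{n/2}(1+\|m\|_2/\sqrt{2\pi})$, so both density ratios are at most $1+\|m\|_2$. Now apply Theorem \ref{thm:main} with $q=2$.

For Corollary \ref{cor:trunc}, log-concavity and $\E_Q\ell_j^2\le1$ give $Q\{|\ell_j|>u\}\le Ce^{-cu}$ with absolute constants $C,c>0$. Since $\|dP/dQ\|_\infty=1/\alpha$, we have $P(K_B)\ge3/4$ for some $B=O(\log(2k/\alpha))$. Apply Theorem \ref{thm:main} with $q=2$ and $\mu=Q$.
\end{proof}

\subsection{The Proof of Corollary \ref{cor:class}}
\begin{proof}
Put $\gamma=16e^M\sqrt\eps$. If $\gamma>1$, the claimed bound exceeds $1$, so we assume that $\gamma\le1$. The excess cross-entropy $\eps$ is the mean under $P$ of the Kullback--Leibler divergence between the true and the predicted label distributions. By the inequalities of Markov and Pinsker, $|\sigma(\hat f)-\sigma(f^\star)|\le\sqrt{2\eps}$ with $P$-probability at least $3/4$.

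On $[-M-1,M+1]$ we have $\sigma'\ge e^{-M-1}/4$. So this event, together with $|f^\star|\le M$, forces $|\hat f-f^\star|\le\gamma$. Hence $P\{x\in K_B:|\hat f-f^\star|\le\gamma\}\ge1/2$. Part (1) of Lemma \ref{lem:lift}, with $q=1$, gives
\[
\E_\mu|\hat f-f^\star|\le\gamma\,\big(16D\,\|dP/d\mu\|_\infty\big)^D .
\]
The excess classification error is the integral of $|2\sigma(f^\star)-1|$, under $Q$, over the set where $\mathbf 1\{\hat f\ge0\}\ne\mathbf 1\{f^\star\ge0\}$. On that set $|2\sigma(f^\star)-1|\le|f^\star|/2\le|\hat f-f^\star|/2$. A change of measure from $Q$ to $\mu$ completes the proof.
\end{proof}

\end{document}
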